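# From caps to signs: A short proof of the approximation ratio for online point distribution on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Cen place $n$ points one at a time on the unit sphere of $\mathbb{R}^m$ by rejection sampling with a parameter $\rho\in(0,1)$. For monotone objectives obeying a scaling inequality, they obtain an explicit approximation ratio when $m>2\ln\frac{n-1}{\rho}$. Their analysis imports a spherical cap estimate from convex geometry. We give a short, self-contained proof with the same ratio and the same bound on the expected number of trials. The geometry is replaced by one line of averaging over the signs of the coordinates, a classical device from statistics.

**Keywords:** online distribution; sphere; approximation algorithm; sign symmetry

**Mathematics Subject Classification:** 90C26, 90C59, 60E15

## 1. Introduction

Spreading points over a sphere is a classical task in geometry, physics and numerical integration, and optimal configurations are seldom known [2]. Wang and Cen [1] recently showed that, in high dimension, one sequential sampling rule approximates the optimum for a whole family of objectives. This paper gives a short proof of their result from first principles.

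### 1.1. Background and classical problems

Let $m,n\ge2$. For distinct points $x_1,\ldots,x_n\in\mathbb{R}^m$, write $d(x)=(d_{ij})_{i<j}$, where $d_{ij}=\|x_i-x_j\|$. The model of [1] is

$$
(\mathrm{S_n})\qquad \max\ f_n(d(x))\qquad \text{s.t.}\quad \|x_1\|=\cdots=\|x_n\|=1.
$$

Here $f_n$ is a real function of $n(n-1)/2$ positive variables with two properties:

1. $f_n$ is nondecreasing in each variable.
2. There is a function $g$ such that $f_n(cd)\ge g(c)f_n(d)$ for all $d$ and all $c>0$.

Four classical problems have this form.

| Problem | $f_n(d)$ | $g(c)$ |
|---|---|---|
| (i) Fekete | $\prod_{i<j}d_{ij}$ | $c^{n(n-1)/2}$ |
| (ii) Tammes | $\min_{i<j}d_{ij}$ | $c$ |
| (iii) Thomson | $-\sum_{i<j}1/d_{ij}$ | $1/c$ |
| (iv) Fejes Tóth, $q>0$ | $\sum_{i<j}d_{ij}^{\,q}$ | $c^q$ |

### 1.2. Related work

The analysis in [1] has two parts. The first shows that the sampling rule succeeds in finding well-separated points. The second is an elementary comparison of their distances with the diameter of the sphere. The difficulty lies in the first part, which rests on the cap estimate

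$$
\Pr(b^T\eta\ge t)<e^{-mt^2/2},\qquad t>0, \tag{1.1}
$$

for a unit vector $b$ and a uniform point $\eta$ of the unit sphere. In [1], this estimate is quoted from Ball [3] without proof.

There are several standard routes to such estimates.

- Ball converts the area of the cap into the volume of the cone over it, and encloses that cone in a ball of radius $\sqrt{1-t^2}$. This works for $t\le1/\sqrt2$. Tkocz [4] gives a complete proof, using a second ball for larger $t$.
- Wang and Xia [5] estimate the integral formula for the cap and obtain $0.45$ in place of $1/2$ in the exponent.
- For $t\le1$, the sharper bound $\frac12(1-t^2)^{(m-1)/2}$ has a geometric proof [6, Section 5.1.2] and a proof from the integral formula [7, Proposition 6]. A further estimate then yields (1.1).
- One can represent $\eta$ as a normalized Gaussian vector and combine a Gaussian tail bound with the chi-squared Laplace transform. A recent instance is [8, Appendix A.4], where the exponent has $m-1$ in place of $m$.

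Our argument uses two ideas from statistics instead. One is the exponential moment bound for sums of random signs, as in Hoeffding [9]. The other is Efron's observation [10] that bounds for such sums pass to self-normalized sums of sign-symmetric vectors (see also [11]). Once $b$ is rotated onto the main diagonal, (1.1) is an instance of that observation. We claim neither these ideas nor (1.1) as new.

### 1.3. Our contribution and organization

Fix $\rho\in(0,1)$ and put

$$
\alpha_0=\sqrt{2\ln\frac{n-1}{\rho}},\qquad c_0=\left(\frac{1-\alpha_0/\sqrt m}{2}\right)^{1/2}. \tag{1.2}
$$

The ratio of Wang and Cen is $g(c_0)$, in the range $m>\alpha_0^2$ [1, Theorem 3.5 and Remark 3.6]. We prove it in this whole range, together with the termination and expected cost of the algorithm.

The simplification is in the probabilistic part. It uses only two facts about $\eta$: its norm is one, and its law is invariant under orthogonal maps. No area, volume, density or Gaussian integral is computed or compared, and there is no case distinction. The exact exponent that the algorithm needs comes out directly. The closing comparison with the diameter is that of [1]. No cited result is used in the proofs.

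Section 2 recalls the algorithm. Section 3 contains the proof, Section 4 records the application to training point selection, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $v(\mathrm{S_n})$ is the supremum of the objective of $(\mathrm{S_n})$. It is finite, being at most $f_n(2,\ldots,2)$.

## 2. Placing the points online

The algorithm of [1] can be written as follows. All draws are independent and uniform on the unit sphere of $\mathbb{R}^m$.

**Algorithm 1** (Wang and Cen). Input $\rho\in(0,1)$.

1. Draw $\widetilde x_1$.
2. For $j=2,\ldots,n$, set $\alpha_j=\sqrt{2\ln\frac{j-1}{\rho}}$ and draw candidates $\eta$ until
$$
\widetilde x_i^T\eta<\frac{\alpha_j}{\sqrt m}\qquad\text{for all } i<j. \tag{2.1}
$$
Let $\widetilde x_j$ be the accepted candidate.
3. Return $\widetilde x=(\widetilde x_1,\ldots,\widetilde x_n)$.

Each draw in Step 2 is called a *trial*. Note that $0<\alpha_j\le\alpha_n=\alpha_0$.

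## 3. The approximation ratio via sign symmetry

We first bound the probability that one earlier point rejects a candidate.

**Lemma 3.1.** *Let $\eta$ be uniform on the unit sphere of $\mathbb{R}^m$, let $\|b\|=1$, and let $\alpha>0$. Then*

$$
\Pr\left(b^T\eta\ge\frac{\alpha}{\sqrt m}\right)<e^{-\alpha^2/2}.
$$

*Proof.* By orthogonal invariance we may take $b=(1,\ldots,1)^T/\sqrt m$, so the event is $\eta_1+\cdots+\eta_m\ge\alpha$. Changing the signs of coordinates preserves the law of $\eta$. Averaging over the $2^m$ sign changes gives

$$
\mathbb{E}\,e^{\alpha(\eta_1+\cdots+\eta_m)}
=\mathbb{E}\prod_{k=1}^m\cosh(\alpha\eta_k)
<\mathbb{E}\prod_{k=1}^m e^{\alpha^2\eta_k^2/2}
=e^{\alpha^2/2}. \tag{3.1}
$$

Here we used $\|\eta\|=1$ and the termwise comparison $\cosh s=\sum_{l\ge0}\frac{s^{2l}}{(2l)!}<\sum_{l\ge0}\frac{s^{2l}}{2^l\,l!}=e^{s^2/2}$ for $s\ne0$. Markov's inequality at the level $e^{\alpha^2}$ finishes the proof. □

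We can now prove the main theorem of [1], including its running time bound.

**Theorem 3.2.** *Let $m,n\ge2$ and $\rho\in(0,1)$. Algorithm 1 terminates almost surely, after at most $\frac{n-1}{1-\rho}$ trials in expectation. If $f_n$ has Properties 1 and 2 and $m>2\ln\frac{n-1}{\rho}$, then every output $\widetilde x$ satisfies*

$$
v(\mathrm{S_n})\ \ge\ f_n(d(\widetilde x))\ \ge\ g(c_0)\,v(\mathrm{S_n}), \tag{3.2}
$$

*where $c_0$ is given by (1.2).*

*Proof.* Condition on $\widetilde x_1,\ldots,\widetilde x_{j-1}$. By Lemma 3.1 and the union bound, a candidate fails (2.1) with probability at most $(j-1)e^{-\alpha_j^2/2}=\rho$. The number of trials for $\widetilde x_j$ is therefore geometric with mean at most $1/(1-\rho)$. Summing over $j$ proves the first assertion.

For $i<j$, the test (2.1) gives

$$
\|\widetilde x_i-\widetilde x_j\|^2=2-2\widetilde x_i^T\widetilde x_j>2-\frac{2\alpha_0}{\sqrt m}=(2c_0)^2.
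$$

In particular $\widetilde x$ is feasible, which gives the left inequality of (3.2). All distances in a feasible configuration $y$ are at most $2$, so $d(\widetilde x)\ge c_0\,d(y)$ in every coordinate. By Properties 1 and 2,

$$
f_n(d(\widetilde x))\ \ge\ f_n(c_0\,d(y))\ \ge\ g(c_0)\,f_n(d(y)).
$$

Letting $f_n(d(y))$ tend to $v(\mathrm{S_n})$ gives the right inequality. □

**Remark 3.3.** A trial for $\widetilde x_j$ needs at most $j-1$ inner products, so the expected total is at most $\frac{n(n-1)}{2(1-\rho)}$. For fixed $m$ and $\rho$, this is the $O(n^2)$ bound of [1]. The success probability in [1, Corollary 3.4] is stated for the threshold $\alpha_0$. The proof above treats the stricter thresholds $\alpha_j$ that the algorithm actually tests.

**Remark 3.4.** Suppose that $f_n$ is also defined at zero distances, and that Properties 1 and 2 hold there and for $c=0$. Then the same proof allows coincident points and covers the endpoint $m=\alpha_0^2$. For $m<\alpha_0^2$, the number $c_0$ is not real, and neither [1] nor this paper asserts a ratio.

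Reading $g$ from the table in Section 1.1 recovers the four special cases in [1].

**Corollary 3.5.** *Let $m>2\ln\frac{n-1}{\rho}$. For the Fekete, Tammes, Thomson and Fejes Tóth problems, the output of Algorithm 1 satisfies (3.2) with $g(c_0)$ equal to $c_0^{n(n-1)/2}$, $c_0$, $1/c_0$ and $c_0^q$, respectively.*

The Thomson factor exceeds one because that objective is negative.

## 4. Application to training point selection

Given a tolerance $\epsilon$, the training point selection problem of [1] asks for the least $n$ with $v(\mathrm{S_n})\le\epsilon$. The feasibility test of [1, Section 4] follows from Theorem 3.2. Suppose that

$$
m>2\ln\frac{n-1}{\rho},\qquad g(c_0)>0,\qquad f_n(d(\widetilde x))\le g(c_0)\,\epsilon .
$$

Then dividing the right inequality of (3.2) by $g(c_0)$ gives $v(\mathrm{S_n})\le\epsilon$. Thus $n$ is feasible, although it need not be minimal. The threshold $\alpha_j$ at step $j$ does not depend on $n$, so one run of Algorithm 1 can test successive values of $n$ in this range.

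## 5. Conclusions

We have proved the guarantee of Wang and Cen for the same algorithm, under the same hypotheses and with the same constants. The convex geometry behind the original analysis is replaced by the sign average (3.1). What remains is Markov's inequality, a union bound, and the fact that the unit sphere has diameter two.
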